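# The Price of Robustness in Kernel Regression with and without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how sensitive to a single data point a kernel regression algorithm must be in order to reach a given accuracy. Assume a source condition of order $r>0$, a capacity condition of order $s\le1$, and a conditional moment that is exponential or of any order $q>1$. With $N$ labeled and $\tilde N$ unlabeled points, the least sensitivity of an RKHS-valued algorithm with error $\varepsilon$ is, in the worst case over kernels, of exact order
$$\Gamma(\varepsilon)/N+\varepsilon^{1-3/(2r)}/(N+\tilde N)$$
for an explicit function $\Gamma$. The conflict between robustness and learning rate is therefore unavoidable, and unlabeled data reduce it exactly when $r$ is below an explicit threshold. For light tails and $2r+s>1$, semi-supervised Huber regression (iterated if $r>1$) is optimal among all such algorithms. If in addition $3r+s<3/2$, the sensitivity of every rate-optimal supervised algorithm diverges, whereas unlabeled data bring it to zero. For heavy tails, Huber regression can be polynomially suboptimal under every tuning. We also obtain the exact trade-off for each fixed kernel of Sobolev type.

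**Keywords:** gross-error sensitivity; Huber regression; reproducing kernel Hilbert space; semi-supervised learning; minimax lower bound

**MSC:** 62G35; 62G08; 68T05

## 1. Introduction

The purpose of the Huber loss [1] is to limit the effect of a bad observation on a fit. Hampel [2] turned this aim into an optimization problem: find the best compromise between accuracy and sensitivity to one gross error. For linear models of fixed dimension, the solution clips each score at a level that depends on its leverage [3].

In a reproducing kernel Hilbert space (RKHS), much less is known. A regularized method with a Lipschitz loss has bounded influence, but the bound is inversely proportional to the regularization parameter [4,5]. Qualitative robustness can be lost when this parameter tends to zero [6]. Work on learning rates under heavy tails, such as [7–10], controls the error and does not ask for the least possible sensitivity. Closest to our formulation is [11], which treats stability as a constraint in a minimax problem and solves that problem for several mean estimation and regression models. To our knowledge, no such result exists for RKHS regression under source and capacity conditions, or for semi-supervised learning.

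Unlabeled inputs can enter a kernel method by giving them the label zero and inflating the true labels [12]. Wang et al. [13] applied this device to Huber regression and obtained minimax rates for targets outside the RKHS. They observed that their bounds worsen as the loss becomes more robust, and called for a trade-off. Their rates need a robustification parameter that grows polynomially in $N$. Moreover, the rates alone do not justify the unlabeled data. Least squares is rate optimal without them when $2r+s>1$ [14], and for bounded outputs a clipped variant covers the remaining range [15]. This leaves two questions. What is the best trade-off over all algorithms? Do unlabeled data change it?

Let $\rho$ be a distribution of $(X,Y)$ on $\mathcal X\times\mathbb R$, with marginal $\rho_{\mathcal X}$ and regression function $f^*(x)=\mathbb E(Y|X=x)$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The data set $D$ consists of $M=N+\tilde N$ independent *records*: pairs $(x_i,y_i)\sim\rho$ for $i\le N$, and inputs $x_i\sim\rho_{\mathcal X}$ for $N<i\le M$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H_K$, and put $K_x=K(x,\cdot)$.

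Set $\psi_\sigma(u)=\max\{-\sigma,\min\{\sigma,u\}\}$. The Huber loss is $\ell_\sigma(u)=2\int_0^u\psi_\sigma$. With $y_i^*=My_i/N$ for $i\le N$ and $y_i^*=0$ otherwise, define $\hat f_0=0$ and
$$\hat f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1M\sum_{i=1}^M\ell_\sigma(y_i^*-f(x_i))+\lambda\|f-\hat f_{j-1}\|_K^2\Big\},\qquad j=1,\dots,m. \tag{1}$$
The output is $\hat f_m$. For $m=1$ this is the algorithm of [13], and further steps are the usual remedy for saturation.

In this paper, we answer both questions up to constant factors. We also find the exact trade-off of Algorithm (1) when $Y$ has finite variance, and hence when that algorithm is optimal.

## 2. Assumptions and Main Results

Let $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$, acting on $L^2_{\rho_{\mathcal X}}$ or on $\mathcal H_K$. We use three assumptions, with their constants normalized to one. The first is the source condition
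$$f^*=L_K^rh,\qquad \|h\|_\rho\le1,\qquad r>0. \tag{2}$$
For $r<1/2$, it allows $f^*\notin\mathcal H_K$. The second is the capacity condition
$$\mathcal N(t):=\operatorname{Tr}\big((L_K+t)^{-1}L_K\big)\le t^{-s}\quad\text{for all }t>0,\qquad 0<s\le1. \tag{3}$$
It always holds with $s=1$. The third is a moment condition of order $1<q\le\infty$:
$$\mathbb E(\varpi(Y)|X)\le1,\qquad \varpi(y)=\begin{cases}|y|^q,&q<\infty,\\ (e^{|y|}-1)/(e-1),&q=\infty.\end{cases} \tag{4}$$
Up to scaling, $q=\infty$ is the Bernstein condition used in [13]. Let $\mathcal P$ be the class of distributions satisfying (2)–(4).

An *algorithm* is a measurable map $D\mapsto A(D)\in\mathcal H_K$. Fix $\delta\in(0,1/10]$. We call $A$ *$\varepsilon$-accurate* on $\mathcal P$ if, for each $\rho\in\mathcal P$, we have $\|A(D)-f^*\|_\rho\le\varepsilon$ with probability at least $1-\delta$.

Let $D^{i,z}$ be $D$ with its $i$th record replaced by an arbitrary record $z$ of the same type. Define
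$$S(A)=\sup_{D,i,z}\|A(D^{i,z})-A(D)\|_K,\qquad S_{\mathcal P}(A)=\sup_{\rho\in\mathcal P}\sup_{i,z}\mathbb E_\rho\|A(D^{i,z})-A(D)\|_K .$$
Multiplied by $N$, these are finite-sample forms of the gross-error sensitivity, in the norm used in [4]. Clearly $S_{\mathcal P}\le S$. We prove upper bounds for $S$ and lower bounds for $S_{\mathcal P}$, so the results hold for both. Unlabeled records are not trusted, since they may be replaced as well. Corrupting any $k$ records changes every prediction by at most $kS(A)$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $r,s,q,\delta$. Throughout, $\varepsilon$ is smaller than a constant of the same kind. For $0<u\le1$, put
$$\tau(u)=u^{-1/(q-1)}\quad(q<\infty),\qquad \tau(u)=\max\{1,\log(1/u)\}\quad(q=\infty).$$

### 2.1. The Trade-Off in Supervised and Semi-Supervised Learning

Define $\Delta(\varepsilon)=\varepsilon^{1-\frac3{2r}}$ and
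$$\Gamma(\varepsilon)=\begin{cases}\varepsilon^{-\frac{1+s}{2r}}\,\tau(\varepsilon),& \text{(I) } q\le2,\\[2pt] \varepsilon^{-\frac{1+s}{2r}-1},&\text{(II) } q>2,\ 2r+s\le1,\\[2pt] \varepsilon^{-\frac1r}\,\tau\big(\varepsilon^{\frac{2r+s-1}{2r}}\big),&\text{(III) } q>2,\ 2r+s>1.\end{cases}$$
Let $N_\varepsilon=\varepsilon^{-s/r-2}$ if $q\ge2$, and $N_\varepsilon=\varepsilon^{-s/r-q/(q-1)}$ if $q<2$. Our sample size condition is
$$N\ge CN_\varepsilon,\qquad M\ge C\varepsilon^{-1/r}\log(1/\varepsilon). \tag{5}$$
For $q\ge2$, its first part admits every accuracy down to a constant multiple of the minimax rate $N^{-r/(2r+s)}$ [16]. Its second part follows from the first when $2r+s>1$.

Let $K_0$ be the linear kernel on the unit ball of $\ell^2$. Every kernel problem is a problem for $K_0$ through the map $x\mapsto K_x$. For $K_0$, the RKHS norm equals the supremum norm. In the lower bounds, $\ell^2$ may be replaced by any Euclidean space of dimension at least $\varepsilon^{-s/r}$.

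**Theorem 1.** *Let $r>0$, $0<s\le1$ and $1<q\le\infty$.*

*(a) For every kernel, if (5) holds, there is an algorithm that is $\varepsilon$-accurate on $\mathcal P$ and satisfies*
$$S(A)\le C\Big(\frac{\Gamma(\varepsilon)}N+\frac{\Delta(\varepsilon)}{N+\tilde N}\Big).$$

*(b) For $K=K_0$ and all $N\ge1$, $\tilde N\ge0$, every algorithm that is $\varepsilon$-accurate on $\mathcal P$ satisfies*
$$S_{\mathcal P}(A)\ge c\Big(\frac{\Gamma(\varepsilon)}N+\frac{\Delta(\varepsilon)}{N+\tilde N}\Big).$$

The first term is the cost of responding to the labels. The second is the cost of responding to the input distribution, and it can be spread over all records. Comparing exponents gives the following consequence.

**Corollary 1.** *Assume (5), and set*
$$r_*=\Big(1-\frac1q\Big)\Big(1-\frac s2\Big)\quad(q\le2),\qquad r_*=\frac12\Big(1-\frac sq\Big)\quad(2<q\le\infty).$$
*If $r\ge r_*$, unlabeled data do not change the order of the least sensitivity. If $r<r_*$, then $\Delta/\Gamma\to\infty$ as $\varepsilon\to0$, and the least sensitivity decreases like $1/M$ until $M\asymp N\Delta/\Gamma$.*

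### 2.2. Optimality of Huber Regression

**Theorem 2.** *Let $q\ge2$, and put*
$$H=\frac{\varepsilon^{-1/r}\tau(\varepsilon)}N+\frac{\Delta(\varepsilon)}M .$$

*(a) For every kernel, under (5), Algorithm (1) with $m=\lceil r\rceil$, $\lambda=c\varepsilon^{1/r}$ and any*
$$\sigma\ge C\Big(\frac MN\,\tau(\varepsilon)+\varepsilon^{1-\frac1{2r}}\Big)$$
*is $\varepsilon$-accurate on $\mathcal P$. For the smallest such $\sigma$, it satisfies $S\lesssim H$.*

*(b) For $K=K_0$, every deterministic choice of $(\sigma,\lambda,m)$ that makes Algorithm (1) $\varepsilon$-accurate on $\mathcal P$ has $S_{\mathcal P}\gtrsim H$.*

Thus Algorithm (1) matches Theorem 1 when $s=1$, and when $q=\infty$ and $2r+s>1$. In all other cases with $q\ge2$, the ratio $\varepsilon^{-1/r}\tau(\varepsilon)/\Gamma(\varepsilon)$ diverges. Substituting the minimax rate into Theorems 1 and 2 gives the next statement.

**Corollary 2.** *Let $q=\infty$, $2r+s>1$ and $\varepsilon=C'N^{-r/(2r+s)}$, where $C'$ is a sufficiently large fixed constant. For $K=K_0$ and large $N$, the least sensitivity of an $\varepsilon$-accurate algorithm has order*
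$$N^{\frac{1-2r-s}{2r+s}}\log N+\frac NM\,N^{\frac{3/2-3r-s}{2r+s}} .$$
*Algorithm (1) attains it with $\lambda\asymp N^{-\frac1{2r+s}}$ and $\sigma\asymp\frac MN\log N+N^{\frac{1/2-r}{2r+s}}$. If $3r+s<3/2$, this sensitivity diverges for $\tilde N=0$, and tends to zero for $\tilde N\ge N^{\frac{r+s+1/2}{2r+s}}$.*

**Remark 1.** The supervised rate in [13] requires $\sigma\ge\lambda^{-r-3/2}(\log N)^4$. For $K_0$, $r=1/2$ and $s=1$, one record can then move the output by at least $\sqrt N$. By Corollary 2, $\sigma\asymp\log N$ gives the same rate with sensitivity $N^{-1/2}\log N$. No algorithm improves this order, including its logarithm.

### 2.3. The Trade-Off for a Fixed Kernel

The conflict is not special to $K_0$. Fix $K$ and $\rho_{\mathcal X}$ such that the eigenvalues of $L_K$ satisfy $\mu_j\asymp j^{-1/s}$. Let $\mathcal Q$ consist of all distributions with this marginal that satisfy (2) and (4). We also consider the condition
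$$\sup_{x\in\mathcal X}\langle K_x,(L_K+t)^{-1}K_x\rangle_K\lesssim t^{-s},\qquad 0<t\le1. \tag{6}$$
It holds for Sobolev kernels on regular domains when the input density is bounded above and below; see [9], Example K4. In the next theorem, constants may also depend on those in the eigenvalue assumption and in (6).

**Theorem 3.** *(a) If $r\ge1/2$, every algorithm that is $\varepsilon$-accurate on $\mathcal Q$ satisfies $S_{\mathcal Q}(A)\gtrsim\varepsilon^{-\frac{1+s}{2r}}/N$, even if it knows $\rho_{\mathcal X}$.*

*(b) If (6) holds and $r>s/2$, every such algorithm satisfies*
$$S_{\mathcal Q}(A)\gtrsim\varepsilon^{-\frac{1+s}{2r}}\tau(\varepsilon)/N .$$
*For $N\ge CN_\varepsilon$ and every $\tilde N\ge0$, there is an $\varepsilon$-accurate algorithm with $S(A)$ of this order. It uses the constants in the assumptions, but not $\rho_{\mathcal X}$.*

## 3. Proofs

From now on,
$$L=L_K,\qquad\lambda=\varepsilon^{1/r},\qquad d=\lambda^{-s},\qquad m=\lceil r\rceil,\qquad B=\max\{1,\lambda^{r-1/2}\}.$$
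Note that $\varepsilon\le B\sqrt\lambda$. Replacing $\varepsilon$ by $\varepsilon/C$ changes the quantities in Section 2 by bounded factors. For the upper bounds, it therefore suffices to obtain an error $\lesssim\varepsilon$.

### 3.1. Useful Estimates

**Lemma 1.** *Under (4), $|f^*|\le1$ almost surely. For $0<u\le1$,*
$$\varpi(\tau(u))\le\tau(u)/u,\qquad \mathbb E\big(|Y|1_{|Y|>2\tau(u)}\big|X\big)\le2u .$$
*If $q\ge2$, then also $\mathbb E(Y^2|X)\le4$ and $\mathbb E(Y^21_{|Y|>2\tau(u)}|X)\le6u\tau(u)$.*

**Proof.** The bound on $f^*$ is Jensen's inequality, and the bound on $\varpi(\tau(u))$ follows by substitution. For $q<\infty$, the rest follows from Markov's inequality and $\tau(u)^{1-q}=u$. For $q=\infty$, use $\mathbb E(e^{|Y|}|X)\le e$ and $e^{-\tau(u)}\le u$, together with
$$y\le 2e^{y/2-1},\qquad y^2\le16e^{y/2-2},\qquad y^2\le2(e^y-1)\qquad(y\ge0).\qquad\square$$

The next lemma is an interpolation argument of the kind familiar from stability and privacy lower bounds. Here $\|\nu\|$ is the total mass of $|\nu|$.

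**Lemma 2.** *Suppose that $\rho_t=(1-t)\rho_0+t\rho_1\in\mathcal P$ for all $t\in[0,1]$. If $\varphi:\mathcal H_K\to\mathbb R$ is bounded and 1-Lipschitz, then*
$$|\mathbb E_{\rho_1}\varphi(A(D))-\mathbb E_{\rho_0}\varphi(A(D))|\le S_{\mathcal P}(A)\big(N\|\rho_1-\rho_0\|+\tilde N\|\rho_{1,\mathcal X}-\rho_{0,\mathcal X}\|\big).$$

**Proof.** Let $\nu_i$ be the difference between the two laws of the $i$th record. It has total mass zero. The expectation under $\rho_t$ is a polynomial in $t$ with derivative
$$\sum_{i=1}^M\int\mathbb E_{\rho_t}\big[\varphi(A(D^{i,z}))-\varphi(A(D))\big]\,d\nu_i(z).$$
Each integrand is at most $S_{\mathcal P}(A)$ in absolute value. Integrate over $t$. $\square$

For the upper bounds, write $\|f\|_\pm=\|(L+\lambda)^{\pm1/2}f\|_K$ and $z_x=(L+\lambda)^{-1/2}K_x$. Then $\mathbb E\,z_X\otimes z_X\preceq I$ and $\mathbb E\|z_X\|_K^2=\mathcal N(\lambda)$. Let $\Lambda$ satisfy
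$$\sup_x\|z_x\|_K^2\le\Lambda\le1/\lambda .$$
The choice $\Lambda=1/\lambda$ is always allowed. We have
$$\max\big\{\|f\|_\rho,\ \sqrt\lambda\|f\|_K,\ \Lambda^{-1/2}\|f\|_\infty,\ \lambda\|f\|_-\big\}\le\|f\|_+ . \tag{7}$$

Define $f_0=0$ and $(L+\lambda)f_j=Lf^*+\lambda f_{j-1}$. Then $f_j=(I-\lambda^j(L+\lambda)^{-j})f^*$. Since $0\le1-(\lambda/(t+\lambda))^j\le jt/(t+\lambda)$ and $\|L\|\le1$, spectral calculus and (2) give
$$\|f_j-f^*\|_\rho\le\lambda^{\min\{j,r\}},\qquad\|f_j\|_K\le mB,\qquad1\le j\le m. \tag{8}$$

Call a threshold function $t:\mathcal X\to(0,\infty]$ *admissible* if
$$b:=\big\|\mathbb E(|Y|1_{|Y|>t(X)}|X)\big\|_\rho\lesssim\varepsilon,\qquad V:=\mathbb E\big[\min\{Y^2,t(X)^2\}\|z_X\|_K^2\big]\lesssim N\varepsilon^2 .$$
For any data set, let $O=\{i\le N:|y_i|>t(x_i)\}$ and $L_D=\frac1M\sum_{i\le M}K_{x_i}\otimes K_{x_i}$. Put
$$g_D=\frac1N\sum_{i\le N,\,i\notin O}y_iK_{x_i},\qquad Z(D)=\sup_{\|v\|_K\le1}\frac1N\sum_{i\in O}t(x_i)\,|\langle v,z_{x_i}\rangle_K|,$$
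$$R(D)=\|g_D-Lf^*\|_-+Z(D)+\max_{j\le m}\|(L-L_D)f_j\|_- .$$

**Lemma 3.** *Assume (2), (4) and $\mathcal N(\lambda)\lesssim d$. Let $t$ be admissible, $N\ge d/\varepsilon^2$, and $M\ge C\Lambda\log(1/\lambda)$ with $C$ large. With probability at least $1-\delta$,*
$$\tfrac12(L+\lambda)\preceq L_D+\lambda\preceq\tfrac32(L+\lambda),\qquad R(D)\lesssim\varepsilon. \tag{9}$$

**Proof.** We use the Bernstein inequality with intrinsic dimension ([17], Chapter 7, and [18] for Hilbert spaces) in the following form. If $z_1,\dots,z_M$ are independent copies of $z$, with $\|z\|^2\le\Lambda$ and $\mathbb E z\otimes z\preceq I$, then, with absolute constants,
$$\mathbb P\Big(\Big\|\frac1M\sum_iz_i\otimes z_i-\mathbb Ez\otimes z\Big\|>\frac12\Big)\le C(1+\mathbb E\|z\|^2)e^{-cM/\Lambda}.$$
This gives the first part of (9) with probability at least $1-\delta/2$.

By the Cauchy–Schwarz inequality, $\mathbb E[|Y|1_{|Y|>t(X)}|\langle v,z_X\rangle_K|]\le b$ whenever $\|v\|_K\le1$. Separating bias and variance therefore yields
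$$\mathbb E\|g_D-Lf^*\|_-\le b+\sqrt{V/N}.$$
Symmetrization and the contraction principle [19], applied to the absolute value, give
$$\mathbb EZ\le b+2\,\mathbb E\Big\|\frac1N\sum_{i\in O}\xi_it(x_i)z_{x_i}\Big\|_K\le b+2\sqrt{V/N},$$
where the $\xi_i$ are independent random signs. Finally, by $|f^*|\le1$ and (8),
$$\mathbb E\|(L-L_D)f_j\|_-^2\le\frac{\mathbb E[f_j(X)^2\|z_X\|_K^2]}M\le\frac{2\mathcal N(\lambda)+2\Lambda\lambda^{2\min\{1,r\}}}M\lesssim\varepsilon^2 .$$
The last step uses $\Lambda\le M$ if $r\le1$, and $\Lambda\lambda^2\le1\le d$ if $r>1$. Hence $\mathbb ER\lesssim\varepsilon$, and Markov's inequality finishes the proof. $\square$

### 3.2. Error Decomposition

The following estimate is deterministic, so it also applies to corrupted data.

**Lemma 4.** *Let $D$ satisfy*
$$\tfrac14(L+\lambda)\preceq L_D+\lambda\preceq4(L+\lambda). \tag{10}$$
*Suppose that $u_0=0$ and, for $1\le j\le m$,*
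$$(L_D+\lambda)u_j=g_D+\frac1N\sum_{i\in O}w_{ij}K_{x_i}+\lambda u_{j-1},\qquad|w_{ij}|\le4t(x_i). \tag{11}$$
*Then $\|u_j-f_j\|_+\lesssim R(D)$ for all $j\le m$.*

**Proof.** Subtracting the equation for $f_j$ gives
$$(L_D+\lambda)(u_j-f_j)=(g_D-Lf^*)+\frac1N\sum_{i\in O}w_{ij}K_{x_i}+(L-L_D)f_j+\lambda(u_{j-1}-f_{j-1}).$$
By duality, the second term has $\|\cdot\|_-$ norm at most $4Z(D)$. By (10), $\|(L_D+\lambda)^{-1}g\|_+\le4\|g\|_-$. Thus (7) gives
$$\|u_j-f_j\|_+\le16R(D)+4\|u_{j-1}-f_{j-1}\|_+ .$$
The claim follows by induction. $\square$

We now construct an optimal algorithm. It clips labels according to leverage, as in the Hampel–Krasker estimator [3]. The leverages are estimated, so one record affects all the thresholds. We bound this effect near typical data, and handle other data through their distance to instability, an idea from [20].

**Proposition 1.** *Suppose that the hypotheses of Lemma 3 hold uniformly over a class of distributions, with a common $\Lambda$ and with $t(x)=T/\|z_x\|_K$ for a common $T$. Let $U\ge B\sqrt{\lambda\Lambda}$ satisfy $\max_{j\le m}\|f_j\|_\infty\lesssim U$ over the class. Assume that*
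$$S_0:=\frac T{N\sqrt\lambda}+\frac UM\sqrt{\frac\Lambda\lambda}\lesssim B .$$
*Then there is one algorithm with $S(A)\lesssim S_0$ whose error is $\lesssim\varepsilon$ with probability at least $1-\delta$ throughout the class.*

**Proof.** Define
$$\hat t_D(x)=2T\langle K_x,(L_D+\lambda)^{-1}K_x\rangle_K^{-1/2},\qquad\hat g_D=\frac1N\sum_{i\le N}\psi_{\hat t_D(x_i)}(y_i)K_{x_i},$$
where terms with $K_{x_i}=0$ vanish. Let $u_0(D)=0$ and $(L_D+\lambda)u_j(D)=\hat g_D+\lambda u_{j-1}(D)$. Under (10), we have $t\le\hat t_D\le4t$. Labels outside $O$ are then not clipped, so (11) holds.

*Step 1: data near a typical sample.* Let $k=\lceil B/(16S_0)\rceil$. Since $S_0\lesssim B$, we have $k\lesssim B/S_0$. Since $U\ge B\sqrt{\lambda\Lambda}$, we have $B/S_0\le M/\Lambda$. Therefore
$$\frac{k\Lambda}M\le\frac18,\qquad\frac{kT}N+\frac{kU\sqrt\Lambda}M\lesssim B\sqrt\lambda. \tag{12}$$

Let $D$ satisfy (9), and let $D'$ differ from $D$ in at most $k$ records. One replacement changes $(L+\lambda)^{-1/2}L_D(L+\lambda)^{-1/2}$ by at most $\Lambda/M$ in operator norm. Hence $D'$ satisfies (10). One replacement changes $R$ by at most $3T/N+CU\sqrt\Lambda/M$, so $R(D')\lesssim B\sqrt\lambda$ by (12). Lemma 4, (7) and (8) give
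$$Z(D')\lesssim B\sqrt\lambda,\qquad\|u_j(D')\|_K\lesssim B,\qquad\|u_j(D')\|_\infty\lesssim U. \tag{13}$$

*Step 2: local sensitivity.* Let $D'$ and $D''$ both be as in Step 1, and let them differ in one record. By (10), each of $L_{D'}+\lambda$ and $L_{D''}+\lambda$ is at most $1+4\Lambda/M$ times the other. Consequently,
$$|\hat t_{D'}(x)-\hat t_{D''}(x)|\le8t(x)\Lambda/M .$$
Among the unchanged labeled records, this affects only those in $O$. The changed record contributes at most $8T/N$. Thus
$$\|\hat g_{D'}-\hat g_{D''}\|_-\le\frac{8T}N+\frac{8\Lambda}MZ(D')\lesssim\frac TN+\frac{U\sqrt\Lambda}M=\sqrt\lambda\,S_0 .$$
The differences $e_j=u_j(D')-u_j(D'')$ satisfy
$$(L_{D'}+\lambda)e_j=\hat g_{D'}-\hat g_{D''}+(L_{D''}-L_{D'})u_j(D'')+\lambda e_{j-1}.$$
By (13), $\|(L_{D''}-L_{D'})u_j(D'')\|_-\lesssim U\sqrt\Lambda/M$. Induction as in Lemma 4 gives $\|e_m\|_+\lesssim\sqrt\lambda S_0$, and hence $\|e_m\|_K\lesssim S_0$.

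*Step 3: arbitrary data.* Choose $C_1$ larger than the constants in Steps 1 and 2. Let $\mathcal B$ be the set of data sets $D$ for which $\|u_m(D)\|_K>C_1B$, or for which some replacement changes $u_m(D)$ by more than $C_1S_0$. With Hamming distance between data sets, put
$$\chi(D)=\min\{1,\operatorname{dist}(D,\mathcal B)/k\},\qquad A(D)=\chi(D)u_m(D).$$
This definition does not involve $\rho$. The map $u_m$ is continuous in the features and labels. Hence $\mathcal B$ and its Hamming neighborhoods are open in the topology they induce, and $A$ is measurable.

Let $D,D'$ differ in one record. If both lie in $\mathcal B$, both outputs vanish. Otherwise, say $D\notin\mathcal B$. Then
$$\|A(D')-A(D)\|_K\le\|u_m(D')-u_m(D)\|_K+\frac{\|u_m(D)\|_K}k\le17C_1S_0 .$$
If $D$ satisfies (9), Steps 1 and 2 show that $\operatorname{dist}(D,\mathcal B)\ge k$. Then $A(D)=u_m(D)$, whose error is $\lesssim\varepsilon$ by Lemma 4 and (8). $\square$

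### 3.3. Deriving Main Results

**Proof of Theorem 1(a).** Apply Proposition 1 with $\Lambda=1/\lambda$, $U=B$ and $T=2\sqrt\lambda\,\Gamma(\varepsilon)$. We check that $t(x)=T/\|z_x\|_K$ is admissible.

In case (I), $T=2\sqrt d\,\tau(\varepsilon)$. By (4) and Jensen's inequality,
$$b^2\le\mathbb E\,t(X)^{-2(q-1)}\le(d/T^2)^{q-1}\le\varepsilon^2,\qquad V\le T^{2-q}\,\mathbb E\|z_X\|_K^q\lesssim d\,\tau(\varepsilon)^{2-q}=N_\varepsilon\varepsilon^2 .$$

In cases (II) and (III), $V\le4d=4N_\varepsilon\varepsilon^2$. In case (II), $T=2\sqrt d/\varepsilon$, so $b\le\|4/t\|_\rho\le2\varepsilon$.

In case (III), set $a=\lambda^{(2r+s-1)/2}=\varepsilon/\sqrt{d\lambda}$. Then $T=2\tau(a)/\sqrt\lambda$, and $t(x)\ge2\tau(a)$ for all $x$. Lemma 1 gives
$$b\le6a\tau(a)\|1/t\|_\rho\le3a\sqrt{d\lambda}=3\varepsilon .$$

In each case, $T\lesssim N_\varepsilon\varepsilon$; in case (III) this uses $\tau(a)\le1/a$. Together with $\lambda M\ge1$, this gives
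$$S_0=\frac{2\Gamma}N+\frac B{\lambda M}\lesssim B .$$
If $r<1/2$, then $B/\lambda=\Delta$. If $r\ge1/2$, then $B/\lambda=1/\lambda\le\Gamma$. This proves (a). $\square$

**Proof of Theorem 1(b).** Write $S=S_{\mathcal P}(A)$ and $\mu=(4\varepsilon)^{1/r}\asymp\lambda$. Let $e_1,e_2,\dots$ now denote the coordinate vectors.

*The label term.* Let $n=\lfloor\mu^{-s}\rfloor$. Take $p\in[\mu,1/n]$ and $u\in(0,1]$ with $npu^2=16\varepsilon^2$, and put $\eta=\sqrt{\mu/p}$. Give mass $p$ to each input $\eta e_j$, $j\le n$. Put the remaining mass at the origin, with label zero.

For $\omega\in\{-1,1\}^n$, let the label at $\eta e_j$ be $\omega_j\tau(u)$ with probability $u/\tau(u)$, and zero otherwise. Such two-point laws are standard in heavy-tailed mean estimation [21]. The regression function equals $\omega_ju$ at $\eta e_j$.

The nonzero spectrum of $L$ is $\mu$, with multiplicity $n$. Hence $\mathcal N(t)\le n(\mu/t)^s\le t^{-s}$, and (2) holds because $\|f^*\|_\rho\le4\varepsilon=\mu^r$. Condition (4) follows from Lemma 1. The same checks apply to all mixtures of these distributions.

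Let $F_j=\psi_u(A(D)(\eta e_j))$. When the error is at most $\varepsilon$, we have $\frac1n\sum_j|F_j-\omega_ju|\le u/4$. Therefore
$$\frac1n\sum_j\omega_j\mathbb E_\omega F_j\ge\frac9{10}\cdot\frac{3u}4-\frac u{10}\ge\frac u2 .$$
Average over $\omega$. There are then an index $j$ and two sign vectors, differing only at $j$, for which the expectations of $F_j$ differ by at least $u$. The two distributions have the same marginal, and their difference has norm $2pu/\tau(u)$. Lemma 2, applied to $F_j/\eta$, gives
$$NS\ge\frac{\tau(u)}{2\eta p}=\frac{\tau(u)}{2\sqrt{p\mu}}. \tag{14}$$
Choose the parameters as follows.

- In case (I), take $p=1/n$ and $u=4\varepsilon$.
- In case (II), take $u=1$ and $p=\mu^{2r}/n$. Here $p\ge\mu^{2r+s}\ge\mu$.
- In case (III), take $p=\mu$ and $u=4\varepsilon/\sqrt{n\mu}\asymp\lambda^{(2r+s-1)/2}$. This is at most one for small $\varepsilon$.

In each case, (14) gives $NS\gtrsim\Gamma(\varepsilon)$.

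*The input term.* If $r\ge1/2$, then $\Delta\le1/\lambda\le\Gamma$, and we are done. Let $r<1/2$. We use a rare input, as in lower bounds for linear predictors [22,23].

Now set $\eta=\sqrt{2\mu}/(4\varepsilon)$, which is at most one for small $\varepsilon$. Let $\rho_0$ give mass $16\varepsilon^2$ to the record $(\eta e_1,1)$, and the rest to $(0,0)$. Obtain $\rho_\pm$ by moving mass $4\mu$ from $(0,0)$ to
$$\big((e_1\pm e_2)/\sqrt2,\ 0\big).$$
Along the segment from $\rho_0$ to $\rho_\pm$, the regression function is $x\mapsto\langle e_1\mp e_2,x\rangle/\eta$. It satisfies $\|f^*\|_\rho=4\varepsilon$ and $\|f^*\|_K=4\varepsilon/\sqrt\mu$. Hölder's inequality in the eigenbasis of $L$ gives
$$\|L^{-r}f^*\|_\rho\le\|f^*\|_\rho^{1-2r}\|f^*\|_K^{2r}=1 .$$
The operator $L$ has rank at most two and trace at most $6\mu$, so $\mathcal N(t)\le2(6\mu/t)^s\le t^{-s}$. All labels lie in $\{0,1\}$. Thus both segments lie in $\mathcal P$.

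Write $A(D)=\langle w,\cdot\rangle$. Under $\rho_\pm$, an error of at most $\varepsilon$ forces
$$w_1\ge\frac3{4\eta},\qquad|w_1\pm w_2|\le\frac{\sqrt2\,\varepsilon}{\sqrt{4\mu}}=\frac1{4\eta}.$$
Hence $\mp w_2\ge1/(2\eta)$. The expectations of $\psi_{1/(2\eta)}(w_2)$ under $\rho_+$ and $\rho_-$ therefore differ by at least $4/(5\eta)$. On each segment, the joint and marginal differences both have norm $8\mu$. Applying Lemma 2 twice gives $4/(5\eta)\le16\mu MS$, so
$$MS\gtrsim\varepsilon\mu^{-3/2}\asymp\Delta(\varepsilon).\qquad\square$$

**Remark 2.** An accurate algorithm distinguishes each pair of distributions used above with a constant advantage. Their distances are of order $1/N_\varepsilon$ in case (I), and of order $\varepsilon^{1/r}$ for $\rho_\pm$. Thus $N\gtrsim N_\varepsilon$ for $q\le2$, and $M\gtrsim\varepsilon^{-1/r}$ for $r<1/2$, are necessary for an accurate algorithm to exist at all.

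**Remark 3.** For $q\ge2$ and $2r+s>1$, the choice $p=\mu$ in (14) has $\eta=1$ and yields $\Gamma/N$. This lower bound then also holds for predictors outside $\mathcal H_K$, with sensitivity measured in the supremum norm. In particular, Theorem 1 is sharp among all predictors when $q\ge2$ and $r\ge r_*$.

**Proof of Theorem 2.** (a) Put $G_D(f)=-\frac1M\sum_i\psi_\sigma(y_i^*-f(x_i))K_{x_i}$. This operator is monotone, and replacing a record changes it by at most $2\sigma/M$. The iterates solve
$$G_D(\hat f_j)+\lambda(\hat f_j-\hat f_{j-1})=0 .$$
Subtract these equations for two data sets differing in one record, and take the inner product with $\hat f_j-\hat f_j'$. This gives $\|\hat f_j-\hat f_j'\|_K\le\|\hat f_{j-1}-\hat f_{j-1}'\|_K+2\sigma/(\lambda M)$. Thus $S\le2m\sigma/(\lambda M)$, which is $\lesssim H$ for the stated $\sigma$.

For accuracy, use the constant threshold $t=\sigma N/(2M)\ge2\tau(\varepsilon)$. By Lemma 1, $b\le2\varepsilon$ and $V\le4d$, so $t$ is admissible with constants independent of $\sigma$. For $i\le M$, define
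$$\chi_i(v)=\begin{cases}y_i^*-v,&i\notin O,\\ \psi_\sigma(y_i^*-v)+\psi_{\sigma/2}(v)-v,&i\in O.\end{cases}$$
These functions are continuous and nonincreasing. They equal $\psi_\sigma(y_i^*-v)$ for $|v|\le\sigma/2$, because $|y_i^*|\le\sigma/2$ outside $O$. Starting from $u_0=0$, the equations
$$\frac1M\sum_i\chi_i(u_j(x_i))K_{x_i}=\lambda(u_j-u_{j-1})$$
have unique solutions, being optimality conditions of strongly convex problems. They have the form (11), with $|w_{ij}|\le3\sigma N/(2M)=3t$.

On the event (9), Lemma 4 gives $\|u_j-f_j\|_+\lesssim\varepsilon$. Hence $\|u_j\|_\infty\le\|u_j\|_K\lesssim B$. This is at most $\sigma/2$ when the constant in the condition on $\sigma$ is large. By induction, $u_j=\hat f_j$, and (8) gives the error bound.

(b) Denote the parameters by $\sigma,\lambda',m'$. Let $u=2\varepsilon$ and $\mu=u^{1/r}$, and let every input equal $\sqrt\mu\,e_1$. Any label law with mean $u$ that satisfies (4) then gives a member of $\mathcal P$. The fitted values $v_j$ at this input solve
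$$\frac{\lambda'}\mu(v_j-v_{j-1})=\Psi(v_j),\qquad\Psi(v)=\frac1M\sum_i\psi_\sigma(y_i^*-v).$$
The function $\Psi$ is nonincreasing. For nonnegative labels, induction gives $v_j\ge v_{j-1}\ge0$ and $\Psi(v_j)\ge0$.

First take $Y=u$. Then $v_{m'}\le m'\mu\Psi(0)/\lambda'\le m'\mu u/\lambda'$. Accuracy requires $v_{m'}\ge u/2$, so $\lambda'\le2m'\mu$.

Next take $Y=\tau(u)$ with probability $P=u/\tau(u)$, and $Y=0$ otherwise. Let $\vartheta$ be the fraction of the $M$ values $y_i^*$ that are nonzero. By Markov's inequality, $\vartheta\le2PN/M<1/2$ with probability at least $1/2$. On this event, $\Psi(v_{m'})\ge0$ gives $(1-\vartheta)\psi_\sigma(v_{m'})\le\vartheta\sigma$, and hence $v_{m'}\le2\vartheta\sigma$. The event intersects the accuracy event, on which $v_{m'}\ge u/2$. Therefore $\sigma\ge\tau(u)M/(8N)$.

Finally, replace a labeled record by $(e_2,y)$ with $y$ large. The objective separates over coordinates, and the second coordinate of the output changes from zero to
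$$\frac{m'\sigma}{\lambda'M}\ge\frac{\tau(2\varepsilon)}{16\mu N}.$$
This is the first term of $H$, up to a constant. The second follows from Theorem 1(b). $\square$

**Proof of Theorem 3.** Let $\phi_j$ be the orthonormal eigenfunctions of $L$, represented so that the $\sqrt{\mu_j}\phi_j$ are orthonormal in $\mathcal H_K$. Condition (6) implies
$$\sup_x\sum_{\mu_j\ge t}\phi_j(x)^2\lesssim t^{-s}. \tag{15}$$

*Upper bound in (b).* Summing (15) over dyadic values of $t$ gives $\sup_x\sum_j\mu_j^{2r}\phi_j(x)^2\lesssim1$, since $2r>s$. By (2) and the Cauchy–Schwarz inequality, $\|f_j\|_\infty\lesssim1$.

Apply Proposition 1 with $\Lambda=\min\{Cd,1/\lambda\}$, $U=1$ and $T=2\sqrt\Lambda\,\tau(\varepsilon)$. The requirement $B\sqrt{\lambda\Lambda}\le1$ holds for small $\varepsilon$, because $\varepsilon\sqrt d\to0$. Since $t\ge2\tau(\varepsilon)$, we have $b\le2\varepsilon$. The estimates $V\lesssim N_\varepsilon\varepsilon^2$ and $T\lesssim N_\varepsilon\varepsilon$ follow as in Theorem 1(a). Also $M\ge N\ge C\Lambda\log(1/\lambda)$ for small $\varepsilon$. Finally, $S_0\lesssim\tau(\varepsilon)\sqrt{d/\lambda}/N\lesssim B$, as required.

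*Lower bounds.* We use integration by parts, as in the van Trees inequality [24]. Take $n=\lfloor cd\rfloor$, with $c$ so small that $40\varepsilon\mu_{2n}^{-r}\le1/2$. Set $J=\{n+1,\dots,2n\}$, $\beta=40\varepsilon/\sqrt n$, and
$$f_\theta=\beta\sum_{j\in J}\theta_j\phi_j,\qquad\theta\in[-1,1]^J .$$
These functions satisfy (2), and $\|f_\theta\|_\infty\le1/2$. In (a), the latter follows from $\|f_\theta\|_K\le1/2$. In (b), it follows from (15) and $\varepsilon\sqrt n\to0$.

For $v\ge0$, put $a(v)=\min\{1,4\varepsilon(\lfloor v/\varepsilon\rfloor+1)^2\}$ and $y(v)=\tau(a(v))\ge1$. For $|u|\le1/2$, define
$$\nu_u=\delta_0+\int_0^{|u|}\big(\delta_{\operatorname{sign}(u)y(v)}-\delta_0\big)\frac{dv}{y(v)},$$
where $\delta_y$ is the point mass at $y$. This is a probability measure with mean $u$. By Lemma 1,
$$\int\varpi\,d\nu_u\le\int_0^{1/2}\frac{dv}{a(v)}\le\frac12+\sum_{l\ge1}\frac1{4l^2}<1 .$$
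So the conditional laws $\nu_{f_\theta(x)}$ define members of $\mathcal Q$.

Let $\Phi(f)$ be the projection of $(\langle f,\phi_j\rangle_\rho/\beta)_{j\in J}$ onto the cube. As a map from $\mathcal H_K$ to Euclidean space, $\Phi$ has Lipschitz constant at most $\sqrt{\mu_{n+1}}/\beta\lesssim\sqrt\lambda/\beta$. Put $G(\theta)=\mathbb E_\theta\Phi(A(D))$. Accuracy gives
$$|G(\theta)-\theta|\le\varepsilon/\beta+2\delta\sqrt n\le\tfrac9{40}\sqrt n .$$

The measures $\nu_u$ live on a common finite set, and their weights are piecewise linear in $u$. Hence $G$ is Lipschitz. The density $w(\theta)=\prod_j\cos^2(\pi\theta_j/2)$ vanishes on the boundary of the cube, and $\int|\nabla w|^2/w=\pi^2n$. Consequently,
$$\int(\operatorname{div}G)\,w=n-\int(G-\theta)\cdot\nabla w\ge n-\frac{9\pi}{40}n\ge\frac n4. \tag{16}$$

For each $x$, either all $\phi_j(x)$ with $j\in J$ vanish, or $f_\theta(x)$ avoids the breakpoints of the weights for almost every $\theta$. By Fubini's theorem and dominated convergence, for almost every $\theta$,
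$$\partial_jG(\theta)=\beta\sum_{i\le N}\int\phi_j(x)\,a_i(x,\theta)\,d\rho_{\mathcal X}(x).$$
Here, with $\bar y=\operatorname{sign}(f_\theta(x))\,y(|f_\theta(x)|)$ and $\operatorname{sign}(0)=1$,
$$a_i(x,\theta)=\frac1{\bar y}\,\mathbb E_\theta\big[\Phi(A(D^{i,(x,\bar y)}))-\Phi(A(D^{i,(x,0)}))\big].$$
This vector has norm $\lesssim\sqrt\lambda\,S_{\mathcal Q}(A)/(\beta|\bar y|)$ and does not depend on $j$. The Cauchy–Schwarz inequality therefore gives
$$\operatorname{div}G(\theta)\lesssim N\sqrt\lambda\,S_{\mathcal Q}(A)\int\frac{\big(\sum_{j\in J}\phi_j(x)^2\big)^{1/2}}{y(|f_\theta(x)|)}\,d\rho_{\mathcal X}(x). \tag{17}$$
Since $y\ge1$, the integral is at most $\sqrt n$. Combining (16) and (17) gives $NS_{\mathcal Q}(A)\gtrsim\sqrt{n/\lambda}$, which is (a).

For (b), the definition of $\tau$ gives $\tau(\varepsilon)/y(v)\le(2+2v/\varepsilon)^{2\kappa}$, where $\kappa=1/(q-1)$ for finite $q$ and $\kappa=1$ otherwise. Under $w$, the coordinates of $\theta$ are independent, centered and bounded. By (15) and Hoeffding's inequality, $f_\theta(x)/\varepsilon$ is sub-Gaussian uniformly in $x$. Therefore
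$$\int\frac{w(\theta)\,d\theta}{y(|f_\theta(x)|)}\lesssim\frac1{\tau(\varepsilon)} .$$
Integrating (17) against $w$ and using (16) now gives the additional factor $\tau(\varepsilon)$. $\square$

## 4. Numerical Illustration

Table 1 evaluates Theorems 1 and 2 for $K_0$ at the minimax accuracy. Its entries are proved orders of magnitude, and no simulation is involved.

**Table 1.** Least sensitivity compatible with the optimal learning rate.

| $(r,s,q)$ | Error | Best algorithm, $\tilde N=0$ | Best algorithm, $\tilde N\to\infty$ | Algorithm (1), $\tilde N\to\infty$ |
|---|---|---|---|---|
| $(1/2,\,1,\,\infty)$ | $N^{-1/4}$ | $N^{-1/2}\log N$ | $N^{-1/2}\log N$ | $N^{-1/2}\log N$ |
| $(1/8,\,1,\,\infty)$ | $N^{-1/10}$ | $N^{1/10}$ | $N^{-1/5}\log N$ | $N^{-1/5}\log N$ |
| $(1/2,\,1/2,\,2)$ | $N^{-1/3}$ | $N^{-1/6}$ | $N^{-1/6}$ | $1$ |

In the first row, supervised Huber regression is already optimal. In the second, unlabeled data leave the learning rate unchanged but make the sensitivity vanish. Order $N^{13/10}/\log N$ unlabeled records are necessary and sufficient for the full gain. In the third row, a vanishing sensitivity is possible, but no rate-optimal tuning of Algorithm (1) achieves it.

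## 5. Discussion

The sensitivity needed for a given accuracy splits into a label cost and an input cost. Unlabeled data dilute the second and leave the first unchanged. This identifies a benefit of the method of [13] in a range where unlabeled data cannot improve the learning rate. With a much smaller robustification parameter than previously required, that method has the best possible order of sensitivity for light tails, $r\le1$ and $2r+s>1$.

The results have three limitations. First, the input cost is a worst-case statement about RKHS-valued algorithms. It is absent in the regular setting of Theorem 3(b), and we do not claim it for clipped predictors such as those of [15], which may well avoid it. Second, Algorithm (1) consists of convex programs, but we have no efficient implementation of the cutoff in Proposition 1. Third, the confidence level is fixed, and its effect on the constants has not been optimized.
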